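\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\xlp}{\mathbf{x}^{LP}}
\newcommand{\inc}{\hat{\mathbf{x}}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bla}{\boldsymbol{\lambda}}
\newcommand{\bph}{\boldsymbol{\phi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\mip}{\mathsf{Q}(G,T)}

\title{Cut Selection with Gomory Cuts:\\ Any Polyhedral Set of Weights Can Be the Only One That Works}
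\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mixed-integer programming solver SCIP ranks cuts by a weighted sum of four measures. Turner, Koch, Serrano and Winkler showed that any finite grid of weights can miss all weights for which a pure cutting plane method terminates. Their theorem uses two of the measures and a hand-made list of cuts. We treat all four measures, and let the method generate its own Gomory mixed-integer cuts. For every finite union $S$ of rational polytopes of weights, we construct instances that are solved in one round by all weights in the interior of $S$. Every weight vector outside $S$ makes an irreparable choice in the first round. No later selection of Gomory cuts terminates, and branch-and-cut needs exponentially many nodes, even with unlimited rounds of local Gomory cuts at every node. A grid of $K$ points is defeated by an instance with 15 variables and $O(\log K)$ bits, and this length is optimal for instances solved by a single top-ranked cut. The proofs rest on a realisation theorem, which also applies to non-linear and learnt selection rules that do not read the constraints.
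\end{abstract}

\section{Introduction}

We consider Mixed-Integer Linear Programs (MILPs) of the form
\begin{align}
\min\{\vc{c}\tr\vc{x} \;\;|\;\; \vc{A}\vc{x}\le\vc{b},\;\; \vc{x}\in\R^n,\;\; x_j\in\Z \text{ for } j\in\mathcal{J}\}. \label{eq:mip}
\end{align}
All data are rational, and variable bounds are counted among the rows of $\vc{A}\vc{x}\le\vc{b}$. Dropping integrality gives the linear programming (LP) relaxation, whose current optimal solution we call $\xlp$. A \emph{cut} is an inequality $\bal\tr\vc{x}\le\beta$ that holds for the feasible solutions of \eqref{eq:mip} and is violated by $\xlp$. Solvers add cuts in \emph{rounds}. In each round a \emph{separator} proposes candidates, and a \emph{selector} decides which of them enter the LP. The selector of SCIP ranks candidates by a weighted sum of measures \cite{achterberg}, and the weights are commonly tuned on a grid.

Turner, Koch, Serrano and Winkler \cite[Theorem 3.1]{turner} proved that such tuning can fail. They score cuts by a convex combination of integer support and objective parallelism, and add one cut per round. For any finite grid they give infinitely many MILPs, with a supply of valid cuts, on which no grid value leads to termination although an interval of other values does.

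Their example leaves open whether this can happen with a real separator and the complete scoring rule. Its candidates are written down by hand, and the poor ones are shallow by design. Efficacy, the dominant measure in SCIP's default rule, would pick the good cut at once. The good cut also stays available in every round, and a single branching solves the instance. We show that the failure persists without any of these features, and we determine which sets of weights can be the successful ones.

Section~\ref{sec:related} reviews earlier work and lists our contributions. Section~\ref{sec:model} fixes the separator, the selector and the branch-and-cut model. Section~\ref{sec:main} states the main theorem and its consequences for grid search, and Section~\ref{sec:beyond} turns to arbitrary selection rules. The theorems are proved in Appendices~\ref{app:main} and~\ref{app:grid}.

\section{Related Work}\label{sec:related}

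Weighted scoring with parallelism filtering is described in \cite{achterberg}. Open theoretical questions on cut selection are collected in \cite{dey}, and learning approaches are surveyed in \cite{deza}. The idea of confining the good parameter values to a gap of a grid appears in \cite{balcan18} for branching rules, and \cite{turner} carries it over to cut selection. In \cite{balcan21} it is shown that hyperplanes divide the weight space into regions on which the selected cut is constant. That paper also shows that a small change in the multipliers of one Chv\'atal--Gomory cut can turn a trivial tree into an exponential one. Lower bounds on the sample complexity of learning cuts are given in \cite{khalife}, and \cite{sharma} proves that tuning Chv\'atal--Gomory multipliers is NP-hard.

The closest result since \cite{turner} is due to Cheng and Basu \cite[Theorems 3.1 and 3.3]{cheng}. They construct a pool of root cuts on which selection by LP bound improvement gives an exponentially larger strong branching tree than selection by efficacy. They also show that an arbitrarily small weakening of a set of root cuts can raise the minimum tree size from one to exponential. Their integer variables are binary, whereas ours are not. On the other hand, their cuts are supplied with the instance, no further cuts are separated, and the set of good weights is not prescribed.

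Our proofs borrow several classical ideas. The parity obstruction is that of Jeroslow \cite{jeroslow}. Keeping a fractional point alive by mixing it with integer solutions is the argument of Cook, Kannan and Schrijver \cite{cks}. Owen and Mehrotra \cite{owen} showed that cuts from variable disjunctions need not converge finitely on general integer variables. Our count of branchings resembles the distinction between true and false disjunctions in \cite{basu}. The step of Gomory's cut that our instances disable is the strengthening of integer coefficients, see \cite{balas}.

We make three contributions. First, we show that any finite union of rational polytopes is, up to its boundary, the set of successful weights of some MILP. This holds for the four-measure rule, for Gomory cuts, and for any number of cuts per round, and the failure extends to branch-and-cut. Second, we determine the order of the encoding length needed to hide a solving cut from a grid of given size. Third, we show that an essentially arbitrary list of inequalities, arbitrarily labelled good or bad, is the list of root Gomory cuts of a MILP.

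\section{Cut Generation and Selection}\label{sec:model}

We write $[k]:=\{1,\dots,k\}$, $\one$ for the all-ones vector, $\vc{e}_l$ for a unit vector, and $\|\cdot\|$ for the Euclidean norm.

\subsection{The Separator}

Call a row \emph{integral} if it contains only integer variables and has integer data. A \emph{basis} consists of $n$ linearly independent rows that are tight at an optimal vertex $\xlp$. Let $s_1,\dots,s_n$ be their slacks. Each $j\in\mathcal{J}$ with $x^{LP}_j\notin\Z$ has a tableau row $x_j+\sum_i\bar a_is_i=x_j^{LP}$. Let $f_0$ and $f_i$ be the fractional parts of $x^{LP}_j$ and $\bar a_i$. The \emph{Gomory mixed-integer (GMI) cut} of $x_j$ is
\begin{align}
\sum_{i\text{ integral}}\min\Big\{\frac{f_i}{f_0},\frac{1-f_i}{1-f_0}\Big\}s_i+\sum_{i\text{ not integral}}\max\Big\{\frac{\bar a_i}{f_0},\frac{-\bar a_i}{1-f_0}\Big\}s_i\ge1. \label{eq:gmi}
\end{align}
The separator returns all these cuts, written in the variables $\vc{x}$. We use their validity in the following standard form, see \cite{gomory} and \cite[Chapter 5]{ccz}.
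\begin{itemize}
\item[(V)] Inequality \eqref{eq:gmi} holds at every $\vc{x}\in\R^n$ at which all $s_i$ are non-negative, and at which $x_j$ and the slacks of the integral basis rows are integers.
\end{itemize}
The candidates of the first round are called the \emph{root cuts}.

\subsection{The Selector}

An instance comes with an incumbent, that is, a feasible solution $\inc$. As in \cite[Section 4]{turner}, the directed cutoff distance, efficacy, integer support and objective parallelism of a cut are
\begin{align*}
\texttt{dcd}&:=\frac{(\bal\tr\xlp-\beta)\,\|\inc-\xlp\|}{|\bal\tr(\inc-\xlp)|}, &
\texttt{eff}&:=\frac{\bal\tr\xlp-\beta}{\|\bal\|},\\
\texttt{isp}&:=\frac{|\{j\in\mathcal{J}:\alpha_j\ne0\}|}{|\{j\in[n]:\alpha_j\ne0\}|}, &
\texttt{obp}&:=\frac{|\bal\tr\vc{c}|}{\|\bal\|\,\|\vc{c}\|}.
\end{align*}
They form the \emph{measure vector} $\bph:=(\texttt{dcd},\texttt{eff},\texttt{isp},\texttt{obp})$. The score of the cut is $\bla\tr\bph$, where
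\begin{align*}
\bla\in\Delta:=\{\bla\in\R^4_{\ge0}:\lambda_1+\lambda_2+\lambda_3+\lambda_4=1\}.
\end{align*}
The selector has a budget $p\in\{1,2,\dots\}\cup\{\infty\}$ and a threshold $\tau\in[0,1]$. It takes a highest scoring candidate $\bal$, and discards every candidate $\bal'$ whose \emph{parallelism} $|\bal\tr\bal'|/(\|\bal\|\|\bal'\|)$ exceeds $\tau$. It repeats this until it has $p$ cuts or no candidate is left. We fix any pair $(p,\tau)\ne(\infty,1)$. The excluded pair adds all cuts regardless of $\bla$. The theorem of \cite{turner} concerns $p=1$ and the edge $\lambda_1=\lambda_2=0$ of $\Delta$.

\subsection{Success and Failure}

A run starts with a round at the root that adds at least one cut. Afterwards we allow the solver to act freely. At any node it may perform any number of rounds, each with any basis and any subset of the GMI cuts of that basis. It may then branch on $x_j\le\nu$ or $x_j\ge\nu+1$, where $j\in\mathcal{J}$ and the integers $\nu,\nu+1$ lie within the node's bounds on $x_j$. As in \cite{basu}, a cut belongs to the LPs of the node that generated it and of that node's descendants. A \emph{pure cutting plane} run never branches.

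The \emph{dual bound} of a finite run is the least LP value among its leaves. If the MILP has optimal value $\mathrm{OPT}$ and its relaxation has value $\mathrm{LP}<\mathrm{OPT}$, the \emph{remaining gap} is $(\mathrm{OPT}-\text{dual bound})/(\mathrm{OPT}-\mathrm{LP})$. A run with a positive remaining gap has not solved the instance, whatever incumbent it has found.

\begin{definition}
Let $q,M\ge1$ be integers. The first round \emph{succeeds} if every optimal vertex of the resulting LP is an optimal solution of the MILP. It \emph{$(q,M)$-fails} if the following holds for all $r$. Every continuation with fewer than $2^q$ leaves and at most $r$ rounds on each root--leaf path, the first round included, has remaining gap at least $(1-\frac{1}{2M})^r$.
\end{definition}

After a $(q,M)$-failure, no pure cutting plane run terminates, and every tree that solves the instance has at least $2^q$ leaves. Even closing half of the gap takes $2^q$ leaves or $M$ rounds. Changing the weights in later rounds does not help.

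\section{Prescribing the Successful Weights}\label{sec:main}

By a \emph{family} we mean an infinite set of MILPs with bounded relaxations and the following properties. The members share their objective, their incumbent, their root LP optimum and their root cuts. That optimum is unique and non-degenerate, so the root cuts do not depend on the LP solver. Finally, all cuts of a pure cutting plane run on one member are valid for all members.

\begin{restatable}{theorem}{maintheorem}\label{thm:main}
Let $S\subseteq\Delta$ be a finite union of rational polytopes. There are integers $k$ and $q_0$ such that, for all $q\ge q_0$ and $M\ge1$, there is a family of MILPs with $n=2k+8q+1$ variables and $k$ root cuts on which, however ties are broken,
\begin{itemize}
\item[(i)] the first round succeeds for every $\bla$ in the interior of $S$ relative to $\Delta$;
\item[(ii)] the first round $(q,M)$-fails for every $\bla\in\Delta\setminus S$.
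\end{itemize}
For fixed $S$, $p$ and $\tau$, one member has encoding length polynomial in $q$ and $\log M$.
\end{restatable}

Weights in the interior of $S$ thus need one node and one round, while weights outside $S$ need $2^{n/8-O(1)}$ nodes. The set $S$ may be an arbitrarily small neighbourhood of any point of $\Delta$, and it may have any finite number of components. Apart from rationality and boundary points, no other sets can be prescribed. Indeed, for a fixed tie-breaking order the first round depends only on the ranking of the scores, which is constant on the cells of a finite hyperplane arrangement \cite{balcan21}.

If the aim is only to defeat a grid, the dimension can be fixed and the instance can be very short. Encoding lengths include the incumbent.

\begin{restatable}{theorem}{gridtheorem}\label{thm:grid}
Let $p=1$ or $\tau<1$.
\begin{itemize}
\item[(i)] For every finite non-empty $\Lambda\subset\Delta$ and every $M\ge1$, there are $0<a<b<1$ and a family with $15$ variables and three root cuts as follows. The first round $(1,M)$-fails for every $\bla\in\Lambda$. Whenever $a<\lambda_3<b$, the highest scoring cut is unique, it alone is added, and the first round succeeds. One member has encoding length $O(\log(2M|\Lambda|))$, with a constant depending only on $\tau$.
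\item[(ii)] There is an absolute integer constant $C$ with the following property. On any MILP of encoding length at most $L$, a root cut that is the unique highest scoring cut for some $\bla\in\Delta$ is also so for some $\bla\in\Delta\cap2^{-CL}\Z^4$.
\end{itemize}
\end{restatable}

Hence a grid needs $2^{\Theta(L)}$ points if it is to find, on all instances of length $L$, a solving cut that some weight vector ranks strictly first. Taking $p=1$ and $\Lambda$ on the edge $\lambda_1=\lambda_2=0$ in (i) recovers the statement of \cite[Theorem 3.1]{turner}, now with GMI cuts. The price is 15 variables instead of three.

The proof in \cite{turner} breaks ties in favour of the good cut. Under that convention, one family defeats all rational grids at once.

\begin{restatable}{corollary}{rationalcorollary}\label{cor:rational}
Let $p=1$ or $\tau<1$, and let $M\ge1$. There is a family with $15$ variables on which the first round $(1,M)$-fails for every $\bla\in\Delta\cap\Q^4$. If ties favour one designated root cut, the first round succeeds on a two-dimensional set of weights.
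\end{restatable}

The incumbent in Theorem~\ref{thm:main} cannot in general be optimal. Suppose that $\inc$ is optimal, that $\mathrm{LP}<\mathrm{OPT}$, and that a single cut succeeds. That cut is tight at $\inc$, since otherwise a short step from $\inc$ towards $\xlp$ would give an LP solution of value below $\mathrm{OPT}$. Its \texttt{dcd} is then $\|\inc-\xlp\|$, the largest value that any cut can have. So it has top score for $\bla=(1,0,0,0)$.

\section{Beyond Weighted Sums}\label{sec:beyond}

The conclusion of \cite{turner} proposes additional measures and non-linear rules as a research direction. The result behind Theorem~\ref{thm:main} shows that these cannot help in the worst case unless they read the constraints.

\begin{definition}
Let $k,q\ge1$ and write $\vc{x}=(\vc{u},\vc{z},\vc{v})\in\R^k\times\R^{4q}\times\R^{k+4q+1}$, where $\vc{u}$ and $\vc{z}$ are the integer variables. A \emph{root configuration} of type $(k,q)$ consists of rational vectors $\vc{c},\xlp,\inc$ and rational inequalities $\bal_i\tr\vc{x}\le\beta_i$, $i\in[k]$, such that:
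\begin{itemize}
\item[(R1)] $(\vc{u},\vc{z})$ equals $(\frac12\one,\vc{0})$ at $\xlp$ and $(\vc{0},\vc{0})$ at $\inc$, and $\vc{c}\tr\xlp<\vc{c}\tr\inc$;
\item[(R2)] $\bal_i\tr\inc\le\beta_i<\bal_i\tr\xlp$ for all $i\in[k]$;
\item[(R3)] the $\vc{v}$-parts of $\vc{c},\bal_1,\dots,\bal_k$ are linearly independent.
\end{itemize}
\end{definition}

\begin{restatable}{theorem}{realisationtheorem}\label{thm:real}
Take any root configuration of type $(k,q)$, any non-empty $G\subseteq[k]$ and any $M\ge1$. There is a family with objective $\vc{c}$, root LP optimum $\xlp$ and incumbent $\inc$ whose root cuts are, up to positive scaling, exactly the given inequalities. The first round succeeds if it adds a cut with index in $G$, and otherwise it $(q,M)$-fails.
\end{restatable}

\begin{corollary}\label{cor:blind}
Consider a possibly randomised selector that chooses between one and $p<\infty$ root cuts, using only the root configuration. For all $k,q,M$ there is an instance with $k$ root cuts, one of which solves it, on which the selector's first round $(q,M)$-fails with probability at least $1-p/k$.
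\end{corollary}

\begin{proof}
Fix a root configuration of type $(k,q)$, for example one from Lemma~\ref{lem:measures}. Some cut $i$ is chosen with probability at most $p/k$. Apply Theorem~\ref{thm:real} with $G=\{i\}$.
\end{proof}

In the worst case such a selector is no more likely to find the solving cut than a uniformly random choice of $p$ cuts. This covers the normalised rule used in the experiments of \cite{turner}, with any fixed weights, and any neural network applied to the four measures. It does not cover the instance-dependent weights of \cite{turner}, which are computed from the constraint matrix.

\section{Conclusion}

The weakness of fixed cut selection weights found in \cite{turner} does not depend on hand-made cuts or on a simplified score. With GMI cuts and all four measures, the successful weights can form any rational polyhedral set, and a wrong first round cannot be repaired by further rounds or by a small tree.

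Our model has one separator and exact arithmetic. It has no presolve, no removal of cuts, and no sharing of cuts between subtrees, and we make no claim about solvers that use these. The instances also rely on general integer and continuous variables. Whether Theorem~\ref{thm:main} has an analogue for binary programs, or for several separators used together, remains open.

\appendix

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:real}}\label{app:main}

We first build a parametric MILP whose root cuts are $y_i\ge1$, each good or bad as we choose. A change of the continuous variables then turns these cuts into prescribed inequalities, which proves Theorem~\ref{thm:real}. Finally we choose inequalities with the measure vectors needed for Theorem~\ref{thm:main}.

\subsection{A Parametric MILP}

Fix integers $k,q,M\ge1$ and put
\begin{gather*}
m:=4q,\qquad W:=mM+1,\qquad R:=2qW,\qquad N:=R+1,\\
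\gamma:=1-\frac1{2M},\qquad \delta:=\frac{1}{2M(k+3mN)}.
\end{gather*}
The integer variables are $\vc{u}\in\Z^k$ and $\vc{z}\in\Z^m$. The continuous variables are $\vc{y}\in\R^k$, $\vc{w}\in\R^m$ and $t\in\R$. Let $\sigma(\cdot)$ be the sum of the entries of a vector, and abbreviate
\begin{align*}
\vc{w}':=\vc{w}-\vc{z}+N\one,\qquad \rho:=\sigma(\vc{w})+\sigma(\vc{w}').
\end{align*}
For a non-empty $G\subseteq[k]$ and an integer $T\ge5(mN)^2$, the MILP $\mip$ minimises $t$ subject to
\begin{subequations}
\begin{align}
&y_i\ge|2(u_i-\sigma(\vc{z}))-1| && i\in[k], \label{eq:a}\\
&\vc{w}\ge\vc{0},\quad \vc{w}'\ge\vc{0}, \label{eq:b}\\
&t\ge\delta\,(\sigma(\vc{y})+\sigma(\vc{z})+\sigma(\vc{w})), \label{eq:c}\\
&t-1\ge3(y_i-1)+|y_j-1| && i\in G,\ j\in[k], \label{eq:d}\\
&t-1\ge mN(y_j-1)+\rho-R && j\in[k], \label{eq:e}\\
&\vc{0}\le\vc{u}\le(2mN+1)\one,\quad \vc{0}\le\vc{z}\le2N\one,\quad t\le T. \label{eq:f}
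\end{align}
\end{subequations}
An inequality with an absolute value stands for two rows. Since $\vc{z}-N\one=\vc{w}-\vc{w}'$, the rows \eqref{eq:b} imply
\begin{align}
\|\vc{z}-N\one\|_1\le\rho. \label{eq:l1}
\end{align}
We will also use that the right hand side of \eqref{eq:c} is at most $\frac1{2M}$ whenever $\vc{y}\le\one$, $\vc{z}\le2N\one$ and $\vc{w}\le N\one$.

We call the cut $y_i\ge1$ \emph{good} if $i\in G$ and \emph{bad} otherwise. At the root, all of $\vc{z}$ sits at its lower bound, so the separator can use the integrality of $u_i-\sigma(\vc{z})$. A good cut then closes the gap through \eqref{eq:d}. A bad cut instead activates \eqref{eq:e}, which pushes $\vc{z}$ away from its bounds. From then on, each GMI cut uses the integrality of too few entries of $\vc{z}$.

\begin{lemma}\label{lem:root}
The LP relaxation of $\mip$ is bounded. Its unique optimum has $\vc{u}=\frac12\one$ and all other variables zero, and is non-degenerate. The root cuts are $y_i\ge1$, $i\in[k]$.
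\end{lemma}

\begin{proof}
The vectors $\vc{y},\vc{z},\vc{w}$ are non-negative, so \eqref{eq:c} and \eqref{eq:f} bound all variables. Moreover $t\ge0$, and $t=0$ forces $\vc{y},\vc{z},\vc{w}$ to vanish. Then \eqref{eq:a} gives $\vc{u}=\frac12\one$. At this point the left hand sides of \eqref{eq:d} and \eqref{eq:e} are $-1$, and their right hand sides are $-2$ and $-R$. The point is therefore feasible, and is the unique optimum. Its tight rows are \eqref{eq:a}, $\vc{w}\ge\vc{0}$, $\vc{z}\ge\vc{0}$ and \eqref{eq:c}. There are $2k+2m+1$ of them, as many as there are variables, so they form the only basis.

The fractional integer variables are $u_1,\dots,u_k$. With the slacks $s_i^{\pm}:=y_i\mp(2(u_i-\sigma(\vc{z}))-1)$ of \eqref{eq:a}, the tableau row of $u_i$ is
\begin{align*}
u_i-\sigma(\vc{z})+\tfrac14s_i^+-\tfrac14s_i^-=\tfrac12.
\end{align*}
Each $z_l$ is the slack of an integral row and has an integer coefficient, so it drops out of \eqref{eq:gmi}. What remains is $\frac12(s_i^++s_i^-)\ge1$, which is $y_i\ge1$.
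\end{proof}

\begin{lemma}\label{lem:integral}
In any run on $\mip$, every row other than a bound on $\vc{u}$ or $\vc{z}$ contains a continuous variable. In particular, only these bounds are integral rows.
\end{lemma}

\begin{proof}
This is clear for the original rows. Every integer $(\vc{u},\vc{z})$ within the bounds \eqref{eq:f} extends to a feasible solution. To see this, make \eqref{eq:a} tight, and set $w_l=\max\{0,z_l-N\}$ and $t=T$. Then $1\le y_i\le4mN+1$ and $\rho\le mN$, so \eqref{eq:c}--\eqref{eq:e} follow from $T\ge5(mN)^2$.

By (V) and induction, a cut generated at a node holds for all feasible solutions within the node's bounds. If it contained no continuous variable, it would hold at all integer points of the box given by these bounds. It would then hold on the whole box, and could not be violated by the node's LP solution.
\end{proof}

\begin{lemma}\label{lem:good}
The optimal value of $\mip$ is $1$. A first round that adds a good cut succeeds.
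\end{lemma}

\begin{proof}
Add any set of root cuts that contains a good one. By \eqref{eq:d} we have $t\ge1$, and $t=1$ forces $\vc{y}=\one$. For $t=1$ and $\vc{y}=\one$, all root cuts and \eqref{eq:d} hold, while \eqref{eq:a}, \eqref{eq:b} and \eqref{eq:e} become
\begin{align}
0\le u_i-\sigma(\vc{z})\le1\quad(i\in[k]),\qquad \vc{w},\vc{w}'\ge\vc{0},\qquad \sigma(\vc{w})+\sigma(\vc{w}')\le R. \label{eq:face}
\end{align}
These give $w_l\le R$ and $|z_l-N|\le R$, so they imply \eqref{eq:c} and \eqref{eq:f}. Thus \eqref{eq:face} describes the optimal face. In the coordinates $(\vc{u}-\sigma(\vc{z})\one,\vc{w},\vc{w}')$ it is the product of a unit cube and a simplex with integer vertices. At each vertex $\vc{z}=N\one+\vc{w}-\vc{w}'$ is integer, and hence so is $\vc{u}$. As the cuts are valid, these vertices are optimal for the MILP.
\end{proof}

To analyse bad cuts, we first find a leaf at which many entries of $\vc{z}$ can still move within the interval $I:=[N-W,N+W]$.

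\begin{lemma}\label{lem:leaf}
Every tree with fewer than $2^q$ leaves has a leaf for which there are $\bze\in\Z^m$ and $F\subseteq[m]$ such that:
\begin{itemize}
\item[(a)] the bounds of the leaf admit $\vc{u}=(mN+1)\one$ and $\vc{z}=\bze$;
\item[(b)] $|F|\ge2q+2$, and for $l\in F$ we have $\zeta_l=N$ and the leaf's range for $z_l$ contains $I$;
\item[(c)] $\sigma(\bze)=mN$ and $\|\bze-N\one\|_1\le2(q-1)W$.
\end{itemize}
\end{lemma}

\begin{proof}
Call a branching on $z_l\le\nu$ or $z_l\ge\nu+1$ \emph{central} if $\nu,\nu+1\in I$. Walk down from the root as follows.
\begin{itemize}
\item At a branching on $u_i$, take the child that admits $u_i=mN+1$.
\item At a non-central branching on $z_l$, take the child whose new bound holds on all of $I$.
\item At a central branching, take a child that has at most half of the leaves below the current node.
\end{itemize}
The walk meets at most $q-1$ central branchings. Let $D$ be the set of their indices $l$. For $l\notin D$, the range of $z_l$ at the final leaf contains $I$.

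For $l\in D$, consider the last central branching on $z_l$, and let $\zeta_l\in\{\nu,\nu+1\}$ be the value admitted by the chosen child. It satisfies all earlier bounds on $z_l$. It lies in $I$, so it also satisfies all later ones. Give the indices $l\in D$ distinct partners $\bar l\notin D$, and put $\zeta_{\bar l}:=2N-\zeta_l\in I$. Let $F$ consist of the remaining indices, and put $\zeta_l:=N$ on $F$. Then $|F|\ge4q-2(q-1)=2q+2$, and (a)--(c) hold.
\end{proof}

\begin{lemma}\label{lem:bad}
A first round that adds only bad cuts $(q,M)$-fails.
\end{lemma}

\begin{proof}
Take a continuation with fewer than $2^q$ leaves and at most $r$ rounds on each path. Fix the leaf, $\bze$ and $F$ from Lemma~\ref{lem:leaf}. We only consider the path to this leaf.

\emph{Step 1: some points of the relaxation.} Let $\vc{d}\in\R^m$ be supported on $F$, with $\|\vc{d}\|_\infty\le M$ and $0\le\sigma(\vc{d})\le1$. For $0\le h\le\gamma$, define the point $\bpi(\vc{d},h)$ by
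\begin{gather*}
\vc{u}=(mN+1)\one,\qquad \vc{z}=\bze+\vc{d},\qquad t=1-h,\\
y_i=\begin{cases}1-h& i\in G,\\ 1& i\notin G,\end{cases}\qquad
w_l=\begin{cases}M& l\in F,\\ \max\{0,\zeta_l-N\}& l\notin F.\end{cases}
\end{gather*}
The map $\bpi$ is affine. Each such point satisfies \eqref{eq:b}, \eqref{eq:f}, all bad cuts and, since $M\le W$, all branching bounds on the path. It satisfies \eqref{eq:c} because $t\ge\frac1{2M}$, and \eqref{eq:d} because $-h\ge-3h+h$. It satisfies \eqref{eq:e} because $\vc{y}\le\one$ and
\begin{align*}
\rho=\|\bze-N\one\|_1+2M|F|-\sigma(\vc{d})\le2(q-1)W+2mM=R-2.
\end{align*}
The right hand side of \eqref{eq:a} equals $|1-2\sigma(\vc{d})|$. Hence \eqref{eq:a} also holds if $h=0$ or $\sigma(\vc{d})=\frac12$.

Let $l,l'\in F$, possibly equal. The points $\bpi(M(\vc{e}_l-\vc{e}_{l'}),0)$ and $\bpi(M(\vc{e}_l-\vc{e}_{l'})+\vc{e}_{l'},0)$ are feasible solutions of the MILP within the bounds of the leaf. They satisfy every row and cut on the path, and so does their midpoint
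\begin{align*}
\vc{m}_{l,l'}:=\bpi\big(M(\vc{e}_l-\vc{e}_{l'})+\tfrac12\vc{e}_{l'},\,0\big).
\end{align*}
In particular, every LP on the path has value at most $1$. Since $(1-\gamma)M=\frac12$, we also have
\begin{align}
\bpi(\tfrac12\vc{e}_l,\gamma h)=\gamma\,\bpi(\tfrac12\vc{e}_{l'},h)+(1-\gamma)\,\vc{m}_{l,l'}. \label{eq:mix}
\end{align}

\emph{Step 2: every later cut ignores an index of $F$.} Consider a round on the path other than the first. Its LP solution has $t\le1$, and it has $y_j\ge1$ for a bad cut $j$ of the first round. By \eqref{eq:e} and \eqref{eq:l1}, it satisfies $\|\vc{z}-N\one\|_1\le R=2qW$. If a bound on $z_l$ with $l\in F$ is tight, then $|z_l-N|\ge W$ by Lemma~\ref{lem:leaf}(b). The basis therefore contains bounds on at most $2q$ of these variables.

A GMI cut comes from the tableau row of one further variable, and $|F|\ge2q+2$. So for each cut of the round there is an $l'\in F$ such that $z_{l'}$ has no bound in the basis and is not the variable of the tableau row. By (V) and Lemma~\ref{lem:integral}, the cut holds at every point of the current LP at which all integer variables other than $z_{l'}$ take integer values.

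\emph{Step 3: induction on the rounds.} We claim that after $j\ge1$ rounds on the path, the LP contains $\bpi(\frac12\vc{e}_l,\gamma^j)$ for all $l\in F$. Step 1 gives the case $j=1$, and shows that branchings on the path do not remove these points.

Assume the claim for $j$, and let $l\in F$. By \eqref{eq:mix} with $l'=l$, the point $\bpi(\frac12\vc{e}_l,\gamma^{j+1})$ satisfies all rows present before round $j+1$. Now take a cut of that round, with its index $l'$ from Step 2. The point $\bpi(\frac12\vc{e}_{l'},\gamma^j)$ lies in the current LP, and $z_{l'}$ is its only fractional integer variable. It therefore satisfies the cut, as does $\vc{m}_{l,l'}$. By \eqref{eq:mix}, so does $\bpi(\frac12\vc{e}_l,\gamma^{j+1})$. This proves the claim.

The LP value at the leaf is thus at most $1-\gamma^r$. The root LP has value $0$ and the MILP has value $1$, so the remaining gap is at least $\gamma^r$.
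\end{proof}

\subsection{Changing the Continuous Variables}

\realisationtheorem*

\begin{proof}
By (R3), the $\vc{v}$-parts of $\vc{c},\bal_1,\dots,\bal_k$ extend to a basis of $\R^{k+m+1}$ by unit vectors $\vc{e}_{j_1},\dots,\vc{e}_{j_m}$. For $\kappa>0$ define
\begin{align}
y_i(\vc{x}):=\frac{\bal_i\tr(\xlp-\vc{x})}{\bal_i\tr\xlp-\beta_i},\qquad
w_l(\vc{x}):=\pm(v_{j_l}-v^{LP}_{j_l}),\qquad
t(\vc{x}):=\kappa\,\vc{c}\tr(\vc{x}-\xlp), \label{eq:change}
\end{align}
with signs chosen so that $\vc{w}(\inc)\ge\vc{0}$. The map $\Phi:(\vc{u},\vc{z},\vc{v})\mapsto(\vc{u},\vc{z},\vc{y},\vc{w},t)$ is an affine bijection that leaves the integer variables unchanged.

At $\Phi(\inc)$ we have $\vc{u}=\vc{0}$ and $\vc{z}=\vc{0}$ by (R1), and $\vc{y}\ge\one$ by (R2). So \eqref{eq:a} and \eqref{eq:b} hold there. The right hand sides of \eqref{eq:c}--\eqref{eq:e} do not depend on $\kappa$, and $\vc{c}\tr(\inc-\xlp)>0$. Let $\kappa$ be the least positive integer for which these rows hold at $\Phi(\inc)$. For each integer $T\ge\max\{5(mN)^2,t(\inc)\}$, substitute \eqref{eq:change} into the rows of $\mip$ and take the objective $\vc{c}$. This gives infinitely many MILPs, each with feasible solution $\inc$.

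Corresponding rows have equal slacks at $\vc{x}$ and $\Phi(\vc{x})$. The linear map from $\vc{v}$ to $(\vc{y},\vc{w},t)$ is invertible, so a row contains a continuous variable in one system exactly when it does in the other. The objectives agree up to a positive factor and a constant. Consequently bases, tableau rows of integer variables, GMI cuts, branchings and remaining gaps all correspond under $\Phi$. The point $\Phi(\xlp)$ is the optimum in Lemma~\ref{lem:root}, and $y_i(\vc{x})\ge1$ is a positive multiple of $\bal_i\tr\vc{x}\le\beta_i$. The statements on root cuts, success and failure now follow from Lemmas~\ref{lem:root}, \ref{lem:good} and~\ref{lem:bad}.

Finally, the members differ only in the row $t\le T$. In a pure cutting plane run all LP optima have $t\le1$, so this row is never in a basis. By (V) and induction, the cuts of such a run are valid for all members.
\end{proof}

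The rows just constructed have encoding length polynomial in that of the configuration and in $\log M$. For fixed $k$ and $q$ they arise from the configuration and $M$ by a bounded number of arithmetic operations and roundings. The smallest $T$ then gives a length linear in these two quantities.

\subsection{Choosing the Measures}

\begin{lemma}\label{lem:squares}
Let $\ell\ge4$. Every positive rational is the sum of the squares of exactly $\ell$ positive rationals. For fixed $\ell$, their encoding lengths can be taken linear in that of the given number.
\end{lemma}

\begin{proof}
Write the number as $PQ/Q^2$ with positive integers $P,Q$. By Lagrange's four-square theorem, $PQ$ is a sum of at most four squares of positive integers. Replacing a term $x^2$ by $(\frac35x)^2+(\frac45x)^2$ raises the number of terms by one.
\end{proof}

\begin{lemma}\label{lem:measures}
For every $k\ge1$ and $\tau'\in[0,1)$ there are positive rationals $e^\circ,o^\circ,\varepsilon$ with the following property. Let $s$ and $q$ be integers with $6\le s\le4q+2$. For $i\in[k]$, let $\bph_i=(d_i,e_i,a_i/s,o_i)\in\Q^4$ satisfy
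\begin{align*}
a_i\in\{0,\dots,s-3\},\qquad \max\{|d_i-1|,\,|e_i-e^\circ|,\,|o_i-o^\circ|\}\le\varepsilon.
\end{align*}
Then there is a root configuration of type $(k,q)$ whose cuts have the measure vectors $\bph_1,\dots,\bph_k$ and pairwise parallelism greater than $\tau'$.
\end{lemma}

\begin{proof}
Put $V:=2k-\frac1{32}$ and $U:=2k+\frac1{32}$, so that $V^2+\frac k4=U^2$. Choose positive rationals $\xi,\eta$ with $\tau'<\xi^2+\eta^2<1$, and let $e^\circ:=\xi V/U$ and $o^\circ:=\frac45\eta$. Define
\begin{align*}
\xi_i:=\frac{e_iU}{d_iV},\qquad \eta_i:=\tfrac54o_i.
\end{align*}
These equal $\xi$ and $\eta$ when $(d_i,e_i,o_i)=(1,e^\circ,o^\circ)$. By continuity there is a rational $\varepsilon>0$, depending only on $k$ and $\tau'$, for which the hypotheses give, for all $i$ and $j$,
\begin{align*}
e_i,o_i>0,\qquad 0<d_i<U,\qquad \tau'<\xi_i\xi_j+\eta_i\eta_j<1.
\end{align*}

In the variables $(\vc{u},\vc{z},\vc{v})$ let
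\begin{align*}
\xlp:=(\tfrac12\one,\vc{0},\vc{0}),\qquad \inc:=(\vc{0},\vc{0},V\vc{e}_1),\qquad \vc{c}\tr\vc{x}:=-\tfrac35u_1+\tfrac45v_2.
\end{align*}
Then $\|\inc-\xlp\|=U$, $\|\vc{c}\|=1$ and $\vc{c}\tr(\inc-\xlp)=\frac3{10}$, so (R1) holds.

Let $\beta_i:=-e_i$. Give $\bal_i$ the coefficient $-\xi_i$ on $v_1$ and $-\eta_i$ on $v_2$. Give it positive coefficients on $v_{2+i}$, on $a_i$ entries of $\vc{z}$, and on $s-3-a_i$ of the last $4q-1$ entries of $\vc{v}$. All other coefficients are zero. There are $s-2\ge4$ positive coefficients, so by Lemma~\ref{lem:squares} they can be chosen rational with $\|\bal_i\|=1$.

The variable $v_{2+i}$ occurs only in $\bal_i$, and the $\vc{v}$-part of $\vc{c}$ is non-zero. This gives (R3). We have $\bal_i\tr\xlp=0$ and $\bal_i\tr\inc=-e_iU/d_i<-e_i$, which gives (R2). The measures of cut $i$ are
\begin{align*}
\texttt{dcd}=\frac{e_iU}{\xi_iV}=d_i,\qquad \texttt{eff}=e_i,\qquad \texttt{isp}=\frac{a_i}{s},\qquad \texttt{obp}=\tfrac45\eta_i=o_i.
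\end{align*}
Finally, $\bal_i\tr\bal_j\ge\xi_i\xi_j+\eta_i\eta_j>\tau'$.
\end{proof}

From now on we take $\tau':=\tau$ if $\tau<1$, and $\tau':=0$ otherwise. To prove the main theorem we place the measure vectors at the vertices of a zonotope. This uses the classical correspondence between zonotopes and hyperplane arrangements \cite[Lecture 7]{ziegler}, and we verify the part that we need.

\maintheorem*

\begin{proof}
Since $\one\tr\bla=1$ on $\Delta$, there is a finite set $\mathcal{H}\subset\Z^4\setminus\{\vc{0}\}$ such that each polytope of $S$ is defined within $\Delta$ by inequalities $\vc{h}\tr\bla\ge0$ with $\vc{h}\in\mathcal{H}$. For $\chi\in\{-1,1\}^{\mathcal{H}}$ put
\begin{align*}
C_\chi:=\{\bla\in\Delta:\chi_{\vc{h}}\,\vc{h}\tr\bla>0\ \text{ for all }\vc{h}\in\mathcal{H}\},\qquad
\vc{g}_\chi:=\sum_{\vc{h}\in\mathcal{H}}\chi_{\vc{h}}\,\vc{h}.
\end{align*}
Call the non-empty sets $C_\chi$ \emph{cells}. Each cell is contained in $S$ or disjoint from it. No $\vc{h}\in\mathcal{H}$ vanishes on all of $\Delta$, so the closures of the cells cover $\Delta$. For a cell $C_\chi$ and $\bla\in\Delta$ we have
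\begin{align}
\bla\tr\vc{g}_\chi\le\sum_{\vc{h}\in\mathcal{H}}|\vc{h}\tr\bla|. \label{eq:zono}
\end{align}
Equality holds exactly when $\chi_{\vc{h}}\,\vc{h}\tr\bla\ge0$ for all $\vc{h}$. As $C_\chi$ is non-empty, this means that $\bla$ lies in its closure.

List the vectors $\vc{g}_\chi$ of all cells. Label $\vc{g}_\chi$ good if $C_\chi\subseteq S$, and bad otherwise. Append the vector $-\one$, labelled good, so that a good entry exists. If $\tau=1$, then $p$ is finite, and we replace each entry by $p$ copies. Let $\vc{g}_1,\dots,\vc{g}_k$ be the resulting list, and let $G$ index its good entries.

Take $e^\circ,o^\circ,\varepsilon$ from Lemma~\ref{lem:measures}, and put
\begin{align*}
\bph_i:=(1,e^\circ,\tfrac12,o^\circ)+\vc{g}_i/s.
\end{align*}
For a sufficiently large even $s$, these vectors satisfy the hypotheses of that lemma for all $q\ge q_0:=\lceil s/4\rceil$. Apply Theorem~\ref{thm:real} to the resulting root configuration and to $G$. The bound on the encoding length follows because $k$, $s$ and the $\bph_i$ do not depend on $q$ or $M$.

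The scores are ordered like the numbers $\bla\tr\vc{g}_i$. The appended entry gives $-1$, which is below the right hand side of \eqref{eq:zono}. So the highest scoring cuts are exactly those of the cells whose closure contains $\bla$. The first round adds only highest scoring cuts. Indeed, if $\tau<1$ the first selected cut filters out all others, and if $\tau=1$ at least $p$ cuts share the top score.

If $\bla$ lies in the interior of $S$ relative to $\Delta$, each cell whose closure contains $\bla$ meets $S$. All selected cuts are then good. If $\bla\notin S$, each such cell meets the relatively open set $\Delta\setminus S$. All selected cuts are then bad. Theorem~\ref{thm:real} now gives (i) and (ii).
\end{proof}

\section{Proofs of Theorem \ref{thm:grid} and Corollary \ref{cor:rational}}\label{app:grid}

\gridtheorem*

\begin{proof}
(i) As in \cite{turner}, we place one good cut between two bad ones. Use Lemma~\ref{lem:measures} with $k=3$, $q=1$ and $s=6$, so that $n=15$. For rationals $0<\mu<\mu'\le\varepsilon$ let
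\begin{align*}
\bph_1:=(1,e^\circ,\tfrac26,o^\circ),\qquad
\bph_2:=\bph_1+(\mu,\mu,-\tfrac16,\mu),\qquad
\bph_3:=\bph_1-(\mu',\mu',-\tfrac16,\mu'),
\end{align*}
and apply Theorem~\ref{thm:real} with $G=\{1\}$. Since $p=1$ or all parallelisms exceed $\tau$, the first round adds one cut. We have
\begin{align*}
\bla\tr(\bph_2-\bph_1)=\mu(1-\lambda_3)-\tfrac16\lambda_3,\qquad
\bla\tr(\bph_3-\bph_1)=\tfrac16\lambda_3-\mu'(1-\lambda_3).
\end{align*}
Put $a:=6\mu/(1+6\mu)$ and $b:=6\mu'/(1+6\mu')$. The good cut is the unique highest scoring cut if $a<\lambda_3<b$. A bad cut scores strictly higher if $\lambda_3\notin[a,b]$.

Let $K:=|\Lambda|+1$. The choices $(\mu,\mu')=\frac{\varepsilon}{2K}(2j-1,2j)$, $j\in[K]$, give $K$ pairwise disjoint intervals $[a,b]$. One of them contains the third coordinate of no point of $\Lambda$, and we use that one. The vectors $\bph_i$ have length $O(\log K)$, and by Lemma~\ref{lem:squares} so does the root configuration. The remark after the proof of Theorem~\ref{thm:real} gives the stated length.

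(ii) Multiply each row by the product of its denominators, keeping its classification as integral or not. This does not change \eqref{eq:gmi}. By Hadamard's inequality, all subdeterminants of the scaled matrix $(\vc{A}\;\vc{b})$ have absolute value at most $2^{O(L)}$. Let $D$ be the absolute determinant of the basis. All $\bar a_i$ and $x^{LP}_j$ are integers of $O(L)$ bits divided by $D$. Multiplying \eqref{eq:gmi} by $D^2f_0(1-f_0)$ therefore gives integer data of $O(L)$ bits. The vectors $\vc{c}$ and $\inc-\xlp$ also have common denominators and numerators of $O(L)$ bits. Hence each measure of each root cut has the form $\theta\sqrt P$, where the rational $\theta$ and the positive integer $P$ have $O(L)$ bits.

A non-zero sum of a bounded number of such terms has absolute value between $2^{-O(L)}$ and $2^{O(L)}$. For the lower bound, clear denominators. The result is a non-zero algebraic integer of bounded degree. Its conjugates have absolute value at most $2^{O(L)}$, and their product is a non-zero integer.

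Let cut $i$ be the unique highest scoring cut for some weights. We may assume that there are other root cuts. The linear program
\begin{align*}
\max\{\omega \;\;|\;\; \bla\in\Delta,\;\; \bla\tr(\bph_i-\bph_j)\ge\omega\ \text{ for all } j\ne i\}
\end{align*}
has an optimal vertex $(\bla^*,\omega^*)$ with $\omega^*>0$. By Cramer's rule, $\omega^*$ is a quotient of two non-zero $5\times5$ determinants, each of which is a sum of the kind just considered. Thus $\omega^*\ge2^{-O(L)}$.

Round the first three entries of $\bla^*$ down to multiples of $2^{-CL}$, and adjust the fourth to stay in $\Delta$. All measures are at most $2^{O(L)}$, so each score difference changes by at most $2^{O(L)-CL}$. For a large enough absolute constant $C$ this is less than $\omega^*$.
\end{proof}

\rationalcorollary*

\begin{proof}
We modify the configuration of Lemma~\ref{lem:measures} so that the norms are irrational. Let $k=3$, $q=1$ and
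\begin{align*}
\xlp:=(\tfrac12\one,\vc{0},\vc{0}),\qquad \inc:=(\vc{0},\vc{0},\vc{e}_1),\qquad \vc{c}\tr\vc{x}:=-u_1-u_2+v_2.
\end{align*}
Then $\|\inc-\xlp\|=\sqrt7/2$, $\|\vc{c}\|=\sqrt3$ and $\vc{c}\tr(\inc-\xlp)=1$. Choose positive rationals $\xi$, $\eta$ and $\epsilon<\min\{\frac12,\eta\}$ with
\begin{align*}
2\tau'<\xi^2+(\eta-\epsilon)^2<\xi^2+(\eta+\epsilon)^2<2.
\end{align*}
Index the cuts by $j\in\{-1,0,1\}$, and let $\beta_j:=-\xi(\frac12+j\epsilon)$. Give $\bal_j$ the coefficient $-\xi$ on $v_1$ and $-(\eta+j\epsilon)$ on $v_2$. Give it four positive coefficients: one on $v_{4+j}$, $2-j$ on entries of $\vc{z}$, and $1+j$ on entries among $v_6,v_7,v_8$. By Lemma~\ref{lem:squares} these can be chosen rational with $\|\bal_j\|^2=2$.

We have $\bal_j\tr\inc=-\xi<\beta_j<0=\bal_j\tr\xlp$, and $v_{4+j}$ occurs only in $\bal_j$. So (R1)--(R3) hold. All parallelisms exceed $\tau'$, so the first round adds one cut. The measure vectors are
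\begin{align*}
\bph_j=\Big(\frac{\sqrt7}{4},\frac{\xi}{2\sqrt2},\frac13,\frac{\eta}{\sqrt6}\Big)+j\,\vc{g},\qquad
\vc{g}:=\Big(\frac{\epsilon\sqrt7}{2},\frac{\epsilon\xi}{\sqrt2},-\frac16,\frac{\epsilon}{\sqrt6}\Big).
\end{align*}
Apply Theorem~\ref{thm:real} with cut $0$ as the only good cut.

The numbers $\sqrt7,\sqrt2,1,\sqrt6$ are linearly independent over $\Q$. Hence $\bla\tr\vc{g}\ne0$ for every rational $\bla\in\Delta$, and a bad cut has the strictly highest score. The vector $\vc{g}$ has one negative and three positive entries, so $\{\bla\in\Delta:\bla\tr\vc{g}=0\}$ is a triangle. On it all three scores agree, and the tie is broken in favour of cut $0$.
\end{proof}

\end{document}
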